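# Limits of Infinite Multiview Models at a Jump Discontinuity

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-negative Lipschitz spectrum (NL-spectrum) of Vandermeulen (2023) writes a pdf as an infinite mixture of separable Lipschitz pdfs. Weight tails $O(k^{-\alpha})$ and Lipschitz constants $O(k^{\beta})$ yield an estimation rate in which the dimension $d$ does not appear, and the pdf may be discontinuous. This work determines the exponents that are available in the presence of a jump. Let a piecewise $C^2$ pdf on the unit cube, $d\ge2$, jump across a hypersurface at a point where the normal has no zero coordinate. Then the exponents $(\alpha,\beta)$ are attained if and only if $\alpha\le 1/(d-1)$ and $\beta\ge2\alpha$. When $d\ge3$ and the pdf is also bounded away from zero on the cube, it has no best NL-spectrum, even up to constants. For a pdf taking one positive value inside a ball and another outside, a spectrum chosen separately for each $k$ attains a tail of order $1/k$ in every dimension, while each fixed spectrum has a tail of order at least $k^{-1/(d-1)}$ for infinitely many $k$.

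## 1. Introduction

Low-rank structure can remove the curse of dimensionality from nonparametric density estimation. Vandermeulen and Ledent (2021) showed that low-rank histograms estimate finite mixtures of separable Lipschitz probability density functions (pdfs) at the $L^1$ rate $\tilde O(n^{-1/3})$ in every dimension. Vandermeulen (2023) extended this analysis to infinite mixtures,

$$p=\sum_{i=1}^\infty w_i\prod_{j=1}^d p_{i,j},\qquad W_k\triangleq\sum_{i>k}w_i, \tag{1}$$

where $w_i\ge0$ and the $p_{i,j}$ are $L_i$-Lipschitz pdfs on $\mathbb R$. The pair $(w,L)$ is called an *NL-spectrum* of $p$, and every almost everywhere (a.e.) continuous pdf has one. Say that a spectrum has *type* $(\alpha,\beta)$ if $W_k\in O(k^{-\alpha})$ and $L_k\in O(k^\beta)$. For pdfs on the unit cube with a spectrum of this type, that work obtains the rate

$$\tilde O\left(n^{-\alpha/(3\alpha+\beta+1)}\right). \tag{2}$$

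It presents the ability to describe discontinuous pdfs as an advantage over smoothness classes, and the non-uniqueness of the spectrum as a possible drawback. This raises two questions. How good can the spectrum of a discontinuous pdf be? Can non-uniqueness be resolved by choosing the best spectrum?

Both are answered here for piecewise smooth pdfs with an *oblique* jump, meaning a jump whose normal has no zero coordinate. The attainable types are exactly those with $\alpha\le1/(d-1)$ and $\beta\ge2\alpha$. Hence the best instance of (2) is $\tilde O(n^{-1/(d+4)})$, which is slower than the ordinary histogram. This holds for each such pdf individually.

If $d\ge3$ and the pdf is also bounded away from zero on the cube, then its best $k$-component approximations converge polynomially faster than the truncations of any one series (1). For a two-level pdf on a ball or an oblique half-space the two exponents are $1$ and $1/(d-1)$. On these pdfs the estimator behind (2), tuned differently, converges at rate $\tilde O(n^{-1/4})$ in every dimension.

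### 1.1 Related Work

Minimax results for finite multiview models include those of Chhor et al. (2025) for bivariate densities and Tang et al. (2026) for discrete distributions. They concern worst-case risk at a given rank. The present work asks what rank and weights a given pdf requires.

The closest earlier construction is the dyadic decomposition of Li and El Gamal (2017), who bounded the entropy of $w$ for expansions (1) with marginals that need not be Lipschitz. For the uniform pdf on an ellipse they observed numerically that $w_i$ decays like $i^{-2}$. Theorem 2 shows that no expansion has a better exponent. Lemma 10 is a Lipschitz relative of their construction.

For $d=2$, the obstruction to fast weight decay is essentially the classical fact that the indicator of a triangle is not a trace class kernel (see Vershik et al., 2014). Detecting this with the Hilbert kernel is also classical (Kwapień and Pełczyński, 1970). The contribution of Theorem 2 is a $d$-linear version that gives the sharp exponent in every dimension, together with the sharp constraint on $L$.

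The approximations in Theorem 6 borrow two ideas. Reducing a threshold test to hashed equality tests comes from communication complexity (Nisan, 1993; Viola, 2015). Replacing a curved edge by flat pieces on small cubes is the idea behind wedgelets (Donoho, 1999). The effect of an added constant on non-negative rank has been studied for matrices by Braun et al. (2015) and Hrubeš (2020). Theorem 7 follows the pattern of a corruption bound (Razborov, 1992).

## 2. Results

The results are stated here and proven in Section 3. Results quoted from other works are collected in Appendix A.

Throughout, $d\ge2$, $I=[0,1]^d$, $\lambda$ is Lebesgue measure, and $\mathcal D_d$ is the set of pdfs supported on $I$. A function is *separable* if it has the form $\prod_j f_j(x_j)$ with non-negative integrable factors. A *multiview expansion* is a series (1), valid a.e., whose marginals are arbitrary pdfs, so $L_i=\infty$ is allowed. The constants $c,C>0$ may change from line to line. They may depend on $p$ and $d$, but never on the expansion, on $k$, or on a scale parameter.

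### 2.1 The NL-Spectra of a Jump

**Definition 1.** A pdf $p$ has an *oblique jump* at $x^0$ if there are a $C^2$ function $\Phi$, with $\Phi(x^0)=0$ and $\partial_j\Phi(x^0)\ne0$ for all $j$, and constants $0\le a_-<a_+\le B$ such that, a.e. in a neighborhood of $x^0$,

$$p\le a_-\ \text{ on }\{\Phi<0\},\qquad a_+\le p\le B\ \text{ on }\{\Phi>0\}.$$

It is a *jump to zero* if $a_-=0$.

Nothing is assumed about $p$ away from $x^0$.

**Theorem 2.** *If a pdf $p$ has an oblique jump, then every multiview expansion of $p$ satisfies, for all $k$,*

$$\sum_{i=1}^k\min\left(w_i^{1-1/d},\ w_i\sqrt{L_i}\right)\ \ge\ c\log\frac1{W_k}-C. \tag{3}$$

*Consequently $\limsup_k k^{1/(d-1)}W_k\ge c$ and $\sum_i w_i\sqrt{L_i}=\infty$.*

The bound on $W_k$ places no restriction on the marginals, so faster growth of $L$ cannot circumvent it. A matching construction needs some global regularity.

**Definition 3.** Let $\underline p_r(x)=\inf_{\|y-x\|_\infty<r}p(y)$. A pdf $p\in\mathcal D_d$ is *regular* if it has a bounded non-negative version, vanishing off $I$, with $\int(p-\underline p_r)\le Cr$ for all $r>0$. It is *piecewise smooth* if

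$$p=p_+\mathbb 1_{\{\Phi>0\}}+p_-\mathbb 1_{\{\Phi<0\}}\quad\text{on }I,$$

where $p_+,p_-,\Phi\in C^2(\mathbb R^d)$ and $\nabla\Phi\ne0$ on $I\cap\{\Phi=0\}$. A piecewise smooth pdf is *positive* if $p_+,p_->0$ on $I$.

For a piecewise smooth pdf, compactness and the implicit function theorem give

$$\lambda\left(I\cap\{|\Phi|\le t\}\right)\le Ct\quad\text{for all }t>0. \tag{4}$$

Thus $p-\underline p_r\le Cr$ outside a set of measure $O(r)$, and $p$ is regular. It has an oblique jump at each interior zero of $\Phi$ where $p_+\ne p_-$ and no partial derivative of $\Phi$ vanishes. The uniform pdfs on a ball inside $I$ and on the standard simplex are regular and have oblique jumps to zero.

**Theorem 4.** *Let $p\in\mathcal D_d$ be regular and have an oblique jump, and let $\alpha,\beta>0$. Then $p$ has an NL-spectrum of type $(\alpha,\beta)$ if and only if*

$$\alpha\le\frac1{d-1}\qquad\text{and}\qquad\beta\ge2\alpha.$$

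### 2.2 Non-existence of a Best NL-Spectrum

Truncating a singular value decomposition gives an optimal approximation at every rank simultaneously. The following benchmark tests whether NL-spectra have a similar property.

**Definition 5.** Let $\omega_k(p)$ be the infimum of $W_k$ over all NL-spectra of $p$.

Call a piecewise smooth pdf *additive two-level* if:

- $p_+$ and $p_-$ are distinct positive constants;
- $\Phi(x)=\sum_j\phi_j(x_j)$ for polynomials $\phi_j$;
- $\Phi$ has a zero in the interior of $I$ at which no partial derivative vanishes.

Examples are the normalizations of $\mathbb 1_I+\mathbb 1_A$, where $A$ is a ball inside $I$ or $A=\{x\in I:\sum_jx_j>d/2\}$.

**Theorem 6.**

*(a) If $p$ is piecewise smooth and positive, then $\omega_k(p)\in O(k^{-2/d})$.*

*(b) For each even $d$ there is such a pdf, with an oblique jump, for which $\omega_k(p)\in\Theta(k^{-2/d})$.*

*(c) If $p$ is additive two-level, then $\omega_k(p)\in\Theta(1/k)$.*

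Combined with Theorem 2, part (a) shows that every NL-spectrum of a positive piecewise smooth pdf with an oblique jump satisfies

$$W_k\ge c\,k^{\frac{d-2}{d(d-1)}}\,\omega_k(p)\quad\text{for infinitely many }k.$$

For additive two-level pdfs the factor is $k^{(d-2)/(d-1)}$. So for $d\ge3$ none of these pdfs has a spectrum that is optimal up to a constant, or up to logarithms. Sharpness of (a) for odd $d$ is not claimed.

Positivity cannot be dropped. At a jump to zero, the slow rate holds for every $k$, even for approximations that are allowed to exceed $p$.

**Theorem 7.** *If a pdf $p$ has an oblique jump to zero, then $\|p-q\|_1\ge ck^{-1/(d-1)}$ for every $k$ and every sum $q$ of $k$ separable functions.*

For a regular pdf with such a jump, the spectrum of Theorem 4 with $\alpha=1/(d-1)$ is therefore within a constant factor of $\omega_k(p)$ for all $k$.

### 2.3 Consequences for Nonparametric Estimators

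Under the hypotheses of Theorem 4, the largest attainable exponent in (2) is

$$\max\frac{\alpha}{3\alpha+\beta+1}=\frac1{d+4}.$$

In comparison, the ordinary histogram with $b$ bins per axis has expected error $O(1/b+\sqrt{b^d/n})$ on a regular pdf, which gives the exponent $1/(d+2)$.

The estimator itself can do better than either. Let $\mathcal H^k_{d,b}$ be the set of mixtures of $k$ separable histogram pdfs on $I$ with $b$ equal bins per axis. Let $V_n\in\mathcal H^k_{d,b}$ be the estimator of Vandermeulen and Ledent (2021), based on $n$ i.i.d. samples from $p$.

**Proposition 8.** *Let $p\in\mathcal D_d$ be regular with $\omega_k(p)\in O(k^{-a})$, $a>0$. With $b=\lceil n^{a/(3a+1)}\rceil$ and $k=\lceil n^{1/(3a+1)}\rceil$,*

$$\mathbb E\|p-V_n\|_1\in O\left(n^{-a/(3a+1)}\sqrt{\log n}\right).$$

*This gives the exponent $2/(d+6)$ for positive piecewise smooth pdfs and $1/4$ for additive two-level pdfs.*

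These are guarantees for a general-purpose estimator and are not claimed to be minimax rates. They show that on these pdfs the exponent $1/(d+4)$ is a limitation of the guarantee (2), and that the low-rank histogram does not share it.

## 3. Proofs

Section 3.1 proves Theorems 2 and 4, Section 3.2 proves Theorem 6, and Section 3.3 proves Theorem 7 and Proposition 8.

An oblique jump is first put in a convenient form. After reflecting coordinates, all $\partial_j\Phi(x^0)$ are positive. Let $\ell$ be the linearization of $\Phi$ at $x^0$, and let $\chi$ be a smooth compactly supported function equal to one near the origin. Replace $\Phi$ by $\ell+\chi((x-x^0)/\rho)(\Phi-\ell)$. This leaves $\Phi$ unchanged near $x^0$, and its gradient now differs from $\nabla\ell$ by $O(\rho)$ everywhere. Taking $\rho$ small, one may assume that $\Phi\in C^2(\mathbb R^d)$ has bounded second derivatives and that

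$$1/\Lambda\le\partial_j\Phi\le\Lambda\quad\text{on }\mathbb R^d\text{ for all }j.$$

The inequalities of Definition 1 hold on a cube $Q=\prod_jQ_j$ centered at $x^0$, of side at most one.

There is also a $t_0>0$ such that every measurable $\theta\ge0$ satisfies

$$\int_Q\theta(\Phi(x))\,dx\ge c\int_0^{t_0}\theta(t)\,dt. \tag{5}$$

Indeed, when $(x_2,\dots,x_d)$ is near $(x_2^0,\dots,x_d^0)$, the map $x_1\mapsto\Phi(x)$ has derivative at most $\Lambda$, and the image of $Q_1$ contains a fixed interval $[0,t_0]$.

### 3.1 Towards a Proof of Theorem 4

For $h>0$ define

$$K_h(t)=\frac t{t^2+h^2},\qquad P_h(t)=\frac h{t^2+h^2},\qquad T_h(g)=\int_Q g(x)K_h(\Phi(x))\,dx.$$

The jump makes $T_h(p)$ diverge as $h\to0$. The next lemma bounds the contribution of one separable function uniformly in $h$.

**Lemma 9.** *Let $g=\prod_lf_l$ be separable, with each $f_l$ bounded and supported on $Q_l$. For all $j\ne j'$ and $h>0$,*

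$$|T_h(g)|\le C\|f_j\|_2\|f_{j'}\|_2\prod_{l\ne j,j'}\|f_l\|_1.$$

**Proof of Lemma 9.** Take $(j,j')=(1,2)$. Fix the remaining coordinates $z$ and write $F(u,v)=\Phi(u,v,z)$. For each $v$ there is a unique $\psi(v)$ with $F(\psi(v),v)=0$, and $\psi$ is a $C^1$ bijection of $\mathbb R$ with $|\psi'|\ge\Lambda^{-2}$. Put $s=u-\psi(v)$ and $a=\partial_uF(\psi(v),v)\in[1/\Lambda,\Lambda]$.

Taylor's theorem gives $|F-as|\le Cs^2$. Both $F$ and $as$ have the sign of $s$ and modulus at least $|s|/\Lambda$. Since $|K_h'(t)|\le t^{-2}$, it follows that $|K_h(F)-K_h(as)|\le C$.

Moreover, with $h'=h/a$, one has $K_h(as)=a^{-1}K_{h'}(s)$ and

$$|K_{h'}(s)-K_h(s)|=\frac{|s|\,|h^2-h'^2|}{(s^2+h'^2)(s^2+h^2)}\le\frac{|h^2-h'^2|}{2h'(s^2+h^2)}\le CP_h(s).$$

Because $a$ does not depend on $u$, these estimates give

$$\left|\int f_1(u)K_h(F(u,v))\,du\right|\le C\|f_1\|_1+C\,G(\psi(v)),\qquad G\triangleq|K_h*f_1|+P_h*f_1.$$

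The Fourier transforms of $K_h$ and $P_h$ have modulus at most $\pi$, so $\|G\circ\psi\|_2\le\Lambda\|G\|_2\le2\pi\Lambda\|f_1\|_2$. Also $\|f_l\|_1\le\|f_l\|_2$, since $\lambda(Q_l)\le1$. By Cauchy–Schwarz in $v$,

$$\left|\iint f_1(u)f_2(v)K_h(F(u,v))\,du\,dv\right|\le C\|f_1\|_2\|f_2\|_2$$

uniformly in $z$. Integrating against $\prod_{l>2}f_l$ finishes the proof. ∎

**Proof of Theorem 2.** Let $g_i$ be the restriction of $w_i\prod_jp_{i,j}$ to $Q$, so that $g_i\le B$ a.e. Suppose $v\triangleq\|g_i\|_1>0$. Write $g_i=\prod_jf_j$ and $r_j=\|f_j\|_\infty/\|f_j\|_1$. Then

$$v\prod_jr_j=\|g_i\|_\infty\le B,\qquad\|f_j\|_2\le\sqrt{r_j}\,\|f_j\|_1.$$

The two smallest ratios satisfy $r_jr_{j'}\le(B/v)^{2/d}$. Applying Lemma 9 to this pair and using $v\le w_i$,

$$|T_h(g_i)|\le Cv\sqrt{r_jr_{j'}}\le CB^{1/d}v^{1-1/d}\le Cw_i^{1-1/d}.$$

An $L$-Lipschitz pdf on $\mathbb R$ with maximum $M$ has integral at least $M^2/L$. Hence $\|p_{i,j}\|_2^2\le\|p_{i,j}\|_\infty\le\sqrt{L_i}$, and Lemma 9 also gives $|T_h(g_i)|\le Cw_i\sqrt{L_i}$. For the terms with $i>k$, use $|K_h|\le1/(2h)$. Altogether,

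$$T_h(p)\le C\sum_{i\le k}\min\left(w_i^{1-1/d},w_i\sqrt{L_i}\right)+\frac{W_k}{2h}. \tag{6}$$

In the other direction, $(p-a_-)K_h(\Phi)$ is non-negative on $Q\cap\{\Phi<0\}$ and is at least $(a_+-a_-)K_h(\Phi)$ on $Q\cap\{\Phi>0\}$. Lemma 9 gives $|T_h(\mathbb 1_Q)|\le C$. By (5),

$$T_h(p)\ge c\int_0^{t_0}K_h(t)\,dt-C\ge c\log(1/h)-C.$$

Comparing with (6) as $h\to0$ shows that $W_k>0$. The choice $h=W_k$ then gives (3).

Letting $k\to\infty$ in (3) shows that $\sum_iw_i\sqrt{L_i}=\infty$. Finally, suppose that $W_k\le Ak^{-1/(d-1)}$ for all large $k$. For large $l$, Hölder's inequality gives

$$\sum_{2^l<i\le2^{l+1}}w_i^{1-1/d}\le2^{l/d}\,W_{2^l}^{1-1/d}\le A^{1-1/d}.$$

Apply (3) with $k=2^l$, divide by $l$, and let $l\to\infty$. The result is $A^{1-1/d}\ge c\log 2/(d-1)$, which bounds the limit superior from below. ∎

The next lemma supplies the matching expansions.

**Lemma 10.** *A regular pdf has an NL-spectrum of type $(\alpha,2\alpha)$ for every $0<\alpha\le1/(d-1)$.*

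**Proof of Lemma 10.** Let $0\le p\le B$ and $h_l=2^{-l}$, and define

$$u_l(x)=\inf_y\left[p(y)+B2^l\left(\|x-y\|_\infty-2h_l\right)_+\right].$$

This function is non-negative and $B2^l$-Lipschitz. It has three further properties:

1. $u_l(x)\le p(y)$ whenever $\|x-y\|_\infty\le2h_l$.
2. $u_l\ge\underline p_{3h_l}$, because the bracket is at least $B$ when $\|x-y\|_\infty\ge3h_l$.
3. $u_{l+1}(x')\ge u_l(x)$ whenever $\|x-x'\|_\infty\le h_l$, because then $\|x'-y\|_\infty-2h_{l+1}\ge\|x-y\|_\infty-2h_l$.

Write $x=(z,t)\in\mathbb R^{d-1}\times\mathbb R$. For a level-$l$ node $v\in h_l\mathbb Z^{d-1}$, let $\tau_{l,v}(z)=\prod_{j<d}(1-2^l|z_j-v_j|)_+$. These functions sum to one. Let $\mathcal S_l$ be the space of functions satisfying $q(z,t)=\sum_v\tau_{l,v}(z)q(v,t)$. These are the functions that are continuous and piecewise multilinear in $z$ on the level-$l$ grid, so $\mathcal S_{l-1}\subset\mathcal S_l$.

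Starting from $q_0=0$, functions $q_l\in\mathcal S_l$ will be constructed so that, at every level-$l$ node $v$, the function $q_l(v,\cdot)$ is $B2^l$-Lipschitz and lies between $0$ and $u_l(v,\cdot)$.

Suppose $q_{l-1}$ is given and $v$ is a level-$l$ node. Then $q_{l-1}(v,\cdot)$ is a convex combination of the functions $q_{l-1}(v',\cdot)$ at level-$(l-1)$ nodes $v'$ within $h_{l-1}$ of $v$. By property 3,

$$e_v\triangleq u_l(v,\cdot)-q_{l-1}(v,\cdot)\ge0,$$

and $e_v$ is $B2^{l+1}$-Lipschitz. Set

$$q_l(z,t)=q_{l-1}(z,t)+\sum_{v:\ \|e_v\|_1\ge h_l}\tau_{l,v}(z)\,e_v(t). \tag{7}$$

At each node, $q_l(v,\cdot)$ equals either $u_l(v,\cdot)$ or $q_{l-1}(v,\cdot)$, so the induction continues.

By property 1, $q_l\le p$, and $e_v=0$ unless $v\in[0,1]^{d-1}$. So (7) adds at most $(2^l+1)^{d-1}$ separable terms. Each factor of each term has mass at least $h_l$ and is $C2^l$-Lipschitz. The normalized marginals are therefore $C4^l$-Lipschitz.

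Let $\bar q_l(z,t)=\sum_v\tau_{l,v}(z)u_l(v,t)$. Property 2 gives $\bar q_l\ge\underline p_{4h_l}$. The difference $\bar q_l-q_l$ consists of the terms omitted from (7), whose total mass is at most $(2^l+1)^{d-1}h_l^d$. By regularity,

$$\int(p-q_l)\le C2^{-l}.$$

List the terms stage by stage. Pad stage $l$ with terms of weight zero so that it has $\lceil2^{(l+1)/\alpha}\rceil\ge(2^l+1)^{d-1}$ terms. An index $k$ in stage $l$ then satisfies $k\in\Theta(2^{l/\alpha})$, $W_k\le C2^{-l}$ and $L_k\le C4^l$, as required. ∎

**Proof of Theorem 4.** Sufficiency follows from Lemma 10. Conversely, suppose a spectrum has type $(\alpha,\beta)$. Theorem 2 gives $\alpha\le1/(d-1)$. Also

$$\sum_{2^l<i\le2^{l+1}}w_i\sqrt{L_i}\in O\left(2^{l(\beta/2-\alpha)}\right).$$

The full series diverges by Theorem 2, so $\beta\ge2\alpha$. ∎

### 3.2 Towards a Proof of Theorem 6

For a non-negative array on a product of $d$ finite sets, let $\operatorname{rk}_+$ be the least number of non-negative separable arrays that sum to it. The next two lemmas show that equality and threshold arrays have rank at most linear in the side length once a positive constant is added. The constant absorbs the false positives of a hash test.

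**Lemma 11.** *Let $M\in\mathbb N$, $t\in\mathbb Z$ and $0<\eta\le1$. On $\{0,\dots,M-1\}^d$,*

$$\operatorname{rk}_+\left(\mathbb 1\{y_1+\dots+y_d=t\}+\eta\right)\le CM\eta^{-d}.$$

**Proof of Lemma 11.** Assume $0\le t\le d(M-1)$, since otherwise the array is constant. Let $N=\lceil2(d+1)/\eta\rceil$ and

$$F(\theta)=\sum_{|r|<N}\left(1-\tfrac{|r|}N\right)e^{2\pi ir\theta},\qquad H(\theta)=\sum_{|r|<N}\left(1-\tfrac{|r|}N\right)^de^{2\pi ir\theta}.$$

The Fejér kernel $F$ is non-negative, and

$$H(\theta_1+\dots+\theta_d)=\frac1{(2N)^{d-1}}\sum_{\substack{a\in(\mathbb Z/2N\mathbb Z)^d\\ a_1+\dots+a_d=0}}\ \prod_{j=1}^dF\left(\theta_j-\frac{a_j}{2N}\right). \tag{8}$$

To see this, expand the product. Averaging over $a$ retains exactly the frequencies with $r_1\equiv\dots\equiv r_d \pmod{2N}$, and such frequencies are equal because $|r_j|<N$.

By Bertrand's postulate there is a prime $P$ with $\max(N,dM)<P\le2\max(N,dM)$. Let $s=\sum_jy_j-t$. Since $|r|,|s|<P$, the prime $P$ divides $rs$ only if $r=0$ or $s=0$. Therefore

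$$\frac1P\sum_{\xi=0}^{P-1}H(\xi s/P)=1+(H(0)-1)\,\mathbb 1\{s=0\}.$$

By (8), the left side is a sum of $P(2N)^{d-1}\le CM\eta^{-d}$ non-negative separable arrays. Furthermore $H(0)\ge N/(d+1)\ge2/\eta$, so $1/(H(0)-1)\le\eta$. Dividing by $H(0)-1$ and adding one non-negative constant array gives the claim. ∎

**Lemma 12.** *The bound of Lemma 11 also holds for $\mathbb 1\{y_1+\dots+y_d\ge t\}+\eta$.*

**Proof of Lemma 12.** It suffices to treat $M=2^m$. For $\eta\ge0$, let $R_m(\eta)$ be the largest rank of this array over $t\in\mathbb Z$. Note that $R_0\le1$.

Write $y_j=2y_j'+\sigma_j$ with $\sigma\in\{0,1\}^d$, and put $s'=\sum_jy_j'$ and $|\sigma|=\sum_j\sigma_j$. Then

$$\mathbb 1\Big\{\sum_jy_j\ge t\Big\}=\mathbb 1\{s'\ge\lceil t/2\rceil\}+\sum_{\lceil(t-|\sigma|)/2\rceil\le t'<\lceil t/2\rceil}\mathbb 1\{s'=t'\}.$$

Fix $\sigma$ and $0<\delta\le1$. The last sum has at most $d$ terms. By Lemma 11 with parameter $\delta/d$, this sum plus $\delta$ has rank at most $C2^m\delta^{-d}$ as an array in $y'$. Multiply it by the separable indicator that $y$ has parity pattern $\sigma$, and sum over the $2^d$ patterns. This shows

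$$R_m(\eta+\delta)\le R_{m-1}(\eta)+C2^m\delta^{-d}.$$

At level $l\le m$ use $\delta_l=\kappa\eta2^{-(m-l)/(2d)}$, where $\kappa=1-2^{-1/(2d)}$. Then $\sum_l\delta_l\le\eta$, and

$$R_m(\eta)\le1+C\eta^{-d}\sum_{l=1}^m2^{l+(m-l)/2}\le C2^m\eta^{-d}.\qquad ∎$$

**Lemma 13.** *Let $U=\prod_jU_j$ be a bounded box. Let $\Psi(x)=\sum_j\phi_j(x_j)$, where each $\phi_j$ is a polynomial with oscillation at most $\rho$ on $U_j$. For $0<\delta\le\rho$ and $0<\eta\le1$ there is a set $A$ with*

$$U\cap\{\Psi\ge d\delta\}\subset A\subset U\cap\{\Psi>0\}$$

*such that $\mathbb 1_A+\eta\mathbb 1_U$ is a sum of at most $C\eta^{-d}\rho/\delta$ separable functions whose factors are step functions.*

**Proof of Lemma 13.** The function $y_j=\lfloor\phi_j/\delta\rfloor$ is a step function on $U_j$, with values among at most $\rho/\delta+2$ consecutive integers. Let $A=\{x\in U:\sum_jy_j(x_j)\ge1\}$. The inclusions follow from $\Psi/\delta-d<\sum_jy_j\le\Psi/\delta$. The decomposition follows from Lemma 12 after shifting each $y_j$. ∎

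The last lemma extends an approximation from below to a full spectrum.

**Lemma 14.** *Let $p$ be an a.e. continuous pdf. If $q\le p$ is a sum of $k$ separable functions with compactly supported Riemann integrable factors, then $\omega_k(p)\le\int(p-q)$.*

**Proof of Lemma 14.** Approximate each factor from below by a lower Darboux sum, and then replace each step by a trapezoid beneath it. For any $\varepsilon>0$, this gives a sum $\tilde q\le q$ of $k$ separable functions with Lipschitz factors and $\int(q-\tilde q)\le\varepsilon$. The remainder $p-\tilde q$ is a non-negative multiple of an a.e. continuous pdf, which has an NL-spectrum by Fact A.1. Listing the terms of $\tilde q$ first gives a spectrum of $p$ with $W_k\le\int(p-q)+\varepsilon$. ∎

**Proof of Theorem 6.**

*Upper bound in (c).* Changing the sign of $\Phi$ if necessary, assume $p_+>p_-$. Apply Lemma 13 with $U=I$, $\Psi=\Phi$ and $\eta=\min(1,p_-/(p_+-p_-))$. Then

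$$q=p_-\mathbb 1_I+(p_+-p_-)\mathbb 1_A\le p$$

is a sum of $O(1/\delta)$ separable functions. By (4), $\int(p-q)\le C\delta$. Lemma 14 gives $\omega_k(p)\in O(1/k)$.

*Part (a).* Fix $0<\eta\le1$ so small that the two functions $\tilde p_\pm\triangleq p_\pm-\frac\eta{1+2\eta}(p_++p_-)$ are positive on $I$. Then, a.e. on $I$,

$$p=\tilde p_+\cdot\left(\mathbb 1_{\{\Phi>0\}}+\eta\right)+\tilde p_-\cdot\left(\mathbb 1_{\{\Phi<0\}}+\eta\right).$$

The two summands are treated in the same way, so consider the first. Partition $I$ into cubes $U$ of side $r$, where $1/r\in\mathbb N$. On each $U$, Taylor's theorem gives an affine function lying below $\log\tilde p_+$ and within $Cr^2$ of it. Its exponential $g_U$ is separable on $U$ and satisfies $0\le\tilde p_+-g_U\le Cr^2$ there.

If $\Phi$ has no zero in the closure of $U$, put $A_U=U\cap\{\Phi>0\}$. This is either $U$ or empty, so $\mathbb 1_{A_U}+\eta\mathbb 1_U$ is separable.

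The remaining cubes lie in $\{|\Phi|\le Cr\}$, so by (4) there are $O(r^{1-d})$ of them. On each, choose an affine $\Psi$ with bounded gradient and $\Phi-Cr^2\le\Psi\le\Phi$. Lemma 13, with $\rho=Cr$ and $\delta=r^2$, gives a set $A_U$ with

$$U\cap\{\Phi\ge Cr^2\}\subset A_U\subset U\cap\{\Phi>0\}$$

for which $\mathbb 1_{A_U}+\eta\mathbb 1_U$ has $O(1/r)$ separable terms.

Thus $\sum_Ug_U\cdot(\mathbb 1_{A_U}+\eta\mathbb 1_U)$ has $O(r^{-d})$ separable terms and lies below the first summand. By (4), the mass it misses is $O(r^2)$. Lemma 14 and the monotonicity of $\omega_k$ in $k$ give (a).

*Lower bound in (c).* Let $q$ be the sum of the first $k$ terms of any spectrum of a bounded pdf $p$. Since $0\le p-q\le\|p\|_\infty$,

$$W_k\ge\|p-q\|_2^2/\|p\|_\infty. \tag{9}$$

Let $x^0$ be an interior zero of $\Phi$ at which no partial derivative vanishes. Fix $z=(x_3,\dots,x_d)$ near the corresponding coordinates of $x^0$, and set

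$$u=\phi_1(x_1)-\phi_1(x_1^0),\qquad v=-\phi_1(x_1^0)-\sum_{j\ge2}\phi_j(x_j).$$

For some fixed $s>0$, this coordinatewise change of variables maps a rectangle in $(0,1)^2$ onto $[0,s]^2$, with Jacobian bounded above and below uniformly in $z$. Since $\Phi=u-v$, the slice of $p-p_-$ becomes $(p_+-p_-)\mathbb 1\{u>v\}$. The slice of $q-p_-$ has rank at most $k+1$. By Fact A.3, the squared $L^2$ distance between the slices is at least $c\sum_{i>k+1}i^{-2}\ge c/k$. Integrating over $z$ and applying (9) gives $W_k\ge c/k$.

*Part (b).* Let $d=2m$, and let $f$ be the indicator of a ball of radius $1/4$ in $\mathbb R^m/\mathbb Z^m$. Let $p(x,y)$ be proportional to $1+f(x-y)$ on $I$. This pdf is piecewise smooth and positive, and it has an oblique jump.

The kernel $f(x-y)$ has singular values $|\hat f(\xi)|$, $\xi\in\mathbb Z^m$, and $|\hat f(\xi)|^2\le C|\xi|^{-m-1}$ by Fact A.3. For small $\delta$ and $R\ge1$, Parseval's identity gives

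$$c\delta\le\|f(\cdot+\delta e_1)-f\|_2^2\le4\pi^2\delta^2\sum_{|\xi|\le R}|\xi|^2|\hat f(\xi)|^2+4\sum_{|\xi|>R}|\hat f(\xi)|^2.$$

The first term on the right is at most $C\delta^2R$. Taking $\delta$ to be a small multiple of $1/R$ yields $\sum_{|\xi|>R}|\hat f(\xi)|^2\ge c/R$.

Deleting any $k+1$ terms lowers this sum by at most $C(k+1)R^{-m-1}$. If $R$ is a sufficiently large multiple of $k^{1/m}$, at least $c/(2R)$ remains. So every kernel of rank at most $k+1$ has squared $L^2$ distance at least $ck^{-1/m}$ from $f(x-y)$. By (9), $\omega_k(p)\ge ck^{-2/d}$, and (a) gives the matching upper bound. ∎

### 3.3 Proofs of Theorem 7 and the Estimator Rates

Return to the normalized jump from the start of Section 3. For $\gamma>0$ let

$$S=Q\cap\{\gamma<\Phi<2\gamma\},\qquad Z=Q\cap\{\Phi<-\gamma\}.$$

A separable function cannot put much mass on $S$ without also putting mass on $Z$.

**Lemma 15.** *If $g$ is bounded, separable and supported on $Q$, then*

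$$\int_Sg\le d\int_Zg+(4\Lambda\gamma)^d\|g\|_\infty.$$

**Proof of Lemma 15.** First let $g=\mathbb 1_A$ with $A=\prod_jA_j\subset Q$. The set

$$A_j^0=\{u\in A_j:\lambda(A_j\cap(-\infty,u))\le4\Lambda\gamma\}$$

has measure at most $4\Lambda\gamma$. So the points with $x_j\in A_j^0$ for every $j$ have measure at most $(4\Lambda\gamma)^d$.

Now consider a line in direction $j$ through a point $x\in A\cap S$ with $x_j\notin A_j^0$. It meets $S$ in length at most $\Lambda\gamma$. Decreasing $x_j$ by more than $3\Lambda\gamma$ makes $\Phi<-\gamma$, so the line meets $A\cap Z$ in length at least $\Lambda\gamma$. By Fubini's theorem, $\lambda\{x\in A\cap S:x_j\notin A_j^0\}\le\lambda(A\cap Z)$. Summing over $j$ proves the claim for indicators.

For general $g=\prod_jf_j$, apply this to $A=\prod_j\{f_j>t_j\}$ and integrate over $t\in\prod_j(0,\|f_j\|_\infty)$, a set of volume $\|g\|_\infty$. ∎

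**Proof of Theorem 7.** Partition $Q$ into cubes of side $h$, and let $E$ be the operator on $L^1(Q)$ that averages over each cube. It preserves separability and is a contraction. Put $\gamma=d\Lambda h$, which bounds the oscillation of $\Phi$ on a cube. Then $Ep=0$ on $Z$, $Ep\ge a_+$ on $S$, and $Ep\le B$ on $Q$.

Let $\varepsilon=\|p-q\|_1$ and write $Eq=\sum_{i\le k}g_i$, where each $g_i$ is separable and constant on the cubes. Then

$$h^d\|g_i\|_\infty\le Bh^d+\int_Q(g_i-B)_+,\qquad\sum_i(g_i-B)_+\le(Eq-B)_+\le|Eq-Ep|.$$

Also $\int_ZEq\le\varepsilon$. Summing Lemma 15 over $i$ therefore gives

$$a_+\lambda(S)-\varepsilon\le\int_SEq\le d\varepsilon+C\left(kBh^d+\varepsilon\right).$$

When $2\gamma\le t_0$, (5) gives $\lambda(S)\ge ch$, and hence $\varepsilon\ge ch-Ckh^d$. Choose an admissible $h$ within a factor of two of $c_0k^{-1/(d-1)}$. For a sufficiently small constant $c_0$ this gives $\varepsilon\ge ck^{-1/(d-1)}$. ∎

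**Proof of Proposition 8.** Let $E_b$ average over the $b^d$ histogram bins. By regularity,

$$\|p-E_bp\|_1=2\int(p-E_bp)_+\le2\int\left(p-\underline p_{2/b}\right)\le C/b.$$

Take an NL-spectrum with $W_k<1$, and let $q$ be its normalized $k$-term truncation. Then $q\in\mathcal D_d$, $\|p-q\|_1\le2W_k$, and $E_bq\in\mathcal H^k_{d,b}$. Since $E_b$ is a contraction, taking the infimum over spectra gives

$$\min_{q'\in\mathcal H^k_{d,b}}\|p-q'\|_1\le C/b+2\omega_k(p).$$

Apply Fact A.2 with $\delta=1/n$. The loss never exceeds two, so

$$\mathbb E\|p-V_n\|_1\in O\left(\frac1b+k^{-a}+\sqrt{\frac{bk\log n}n}\right).$$

The stated $b$ and $k$ give the claimed rate. The two special cases use $a=2/d$ and $a=1$ from Theorem 6. ∎

## References

G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40, 2015.

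J. Chhor, O. Klopp, and A. B. Tsybakov. Generalized multi-view model: Adaptive density estimation under low-rank constraints. *Journal of Machine Learning Research*, 26, 2025.

D. L. Donoho. Wedgelets: Nearly minimax estimation of edges. *Annals of Statistics*, 27, 1999.

P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 29, 2020.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

C. T. Li and A. El Gamal. Distributed simulation of continuous random variables. *IEEE Transactions on Information Theory*, 63, 2017. arXiv:1601.05875.

N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106, 1992.

E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

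R. Tang, J. Chhor, O. Klopp, A. B. Tsybakov, and A. R. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.

R. A. Vandermeulen. Sample complexity using infinite multiview models. arXiv:2302.04292, 2023.

R. A. Vandermeulen and A. Ledent. Beyond smoothness: Incorporating low-rank analysis into nonparametric density estimation. In *Advances in Neural Information Processing Systems*, 34, 2021.

A. M. Vershik, P. B. Zatitskiy, and F. V. Petrov. Virtual continuity of measurable functions and its applications. *Russian Mathematical Surveys*, 69, 2014. arXiv:1410.0898.

E. Viola. The communication complexity of addition. *Combinatorica*, 35, 2015.

## Appendix A. External Results

**Fact A.1** (Theorem 2 in Vandermeulen, 2023). Every a.e. continuous pdf on $\mathbb R^d$ has an NL-spectrum.

As in the proofs of that work, $L_i$ is read as a common Lipschitz bound for $p_{i,1},\dots,p_{i,d}$. Its convention $w_1>0$ can always be met by moving the first term of positive weight to the front, which increases no $W_k$.

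**Fact A.2** (Proposition 2.1 in Vandermeulen and Ledent, 2021). For $d,b,k,n\in\mathbb N$ and $0<\delta\le1$ there is an estimator $V_n\in\mathcal H^k_{d,b}$ such that, for every $p\in\mathcal D_d$, with probability at least $1-\delta$,

$$\|p-V_n\|_1\le3\min_{q\in\mathcal H^k_{d,b}}\|p-q\|_1+7\sqrt{\frac{2bdk\log(4bdkn)}n}+7\sqrt{\frac{\log(3/\delta)}{2n}}.$$

**Fact A.3** (classical).

- If a square-integrable kernel has singular values $s_1\ge s_2\ge\cdots$, then its squared $L^2$ distance from the kernels of rank at most $k$ is $\sum_{i>k}s_i^2$ (Schmidt's theorem).
- The kernel $\mathbb 1\{u>v\}$ on $[0,s]^2$ has singular values $s/(\pi(i-1/2))$, $i\in\mathbb N$.
- The Fourier transform of the indicator of a ball in $\mathbb R^m$ is $O(|\xi|^{-(m+1)/2})$, by the decay of Bessel functions (Stein and Weiss, 1971, Chapter IV).
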